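# Sharp bounds for the uncorrected null step loop of the Lukšan–Vlček variable metric method

Claude

*Autonomous unpublished manuscript*

**Abstract**

We count the consecutive null steps that the Lukšan–Vlček method can make on a convex Lipschitz function before it descends, meets its stopping tolerance $\varepsilon$, or corrects its matrix. Let the dimension $N\ge3$, the stepsize $t$ and the descent parameter $c$ be fixed. The worst case is $\Theta(\varepsilon^{-1/2})$ if $t\le1-c$ and $\Theta(\varepsilon^{-1})$ if $t>1-c$. If two subgradients are aggregated instead of three, it is $\Theta(\varepsilon^{-1})$ for every $t$. The lower bounds are attained by polyhedral functions of two or three variables. Updating the matrix before the three subgradients are aggregated reduces the count to $O(\log\varepsilon^{-1})$ for $t\le1-c$.

**Keywords**

Nonsmooth convex minimization, variable metric methods, subgradient aggregation, null steps, lower bounds

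## 1 Introduction

We consider the minimization of a convex function $f:\mathcal R^N\to\mathcal R$ that is accessible through its value and one subgradient at each point. The method of Lukšan and Vlček 1998 treats this problem without the quadratic programming subproblem of bundle methods. After an unsuccessful trial (a null step), it combines three subgradients: the one at the basic point, the one at the trial point, and the previous aggregate. It then attempts a symmetric rank one (SR1) update. The same design underlies the methods of Vlček and Lukšan 2001 and of Haarala, Miettinen and Mäkelä 2007.

Lukšan and Vlček prove global convergence, but their argument gains nothing from the update or from the subgradient at the basic point. They point out that this subgradient can be dropped without losing convergence, and they retain it on experimental grounds. The stepsize is also immaterial to their proof. We determine what these three features contribute to the length of a run of null steps.

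The usual estimates for bundle methods with aggregation (Kiwiel 2000, Du and Ruszczyński 2017, Díaz and Grimmer 2023) rest on a recurrence of the form $w_{j+1}\le w_j-Cw_j^2$, which gives $O(1/\varepsilon)$ null steps. Lukšan and Vlček use the same recurrence. Lin and Zhang 2026 obtain linear convergence for piecewise smooth functions by retaining cuts. Guo and Lewis 2018 ask when repeated BFGS or Shor updates at a fixed point produce descent, and Xie 2026 gives convergence theorems and counterexamples for nonsmooth BFGS with a line search. We know of no earlier result in which a quasi-Newton update improves the order of the null step estimate for all convex Lipschitz functions.

Let $G$ bound the subgradients in the initial metric, and let $\kappa=G^2/\varepsilon$. Table 1 gives the worst case number of null steps as $\kappa\to\infty$, for fixed $N\ge3$, a fixed descent parameter $c\in(0,1/2)$ and a constant stepsize $t$.

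| Loop | $t\le1-c$ | $t>1-c$ |
|---|---|---|
| reduced: two subgradients | $\Theta(\kappa)$ | $\Theta(\kappa)$ |
| original: three subgradients | $\Theta(\sqrt\kappa)$ | $\Theta(\kappa)$ |
| reordered: three subgradients, update first | $O(\log\kappa)$ | $\Theta(\kappa)$ |

Table 1. Consecutive null steps without corrections

Thus the estimate implicit in the original paper can be improved to its square root and no further. The improvement needs both the third subgradient and a stepsize of at most $1-c$.

The bounds concern one iteration, up to the first time the method corrects its matrix by a multiple of the identity. They do not estimate the total work needed to approximate $\min f$. The stopping quantity is measured in the current metric, so it can become small because the matrix shrinks. We therefore also prove a logarithmic bound for reaching an actual descent step. It holds for the reordered loop with sufficiently short steps, when the computed subgradients have a common negative slope in some direction. Both of our examples of order $\kappa$ have this property.

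Section 2 defines the three loops. Section 3 proves the upper bounds and Section 4 constructs the examples. Section 5 relates the results to the complete method and its published stepsize rule.

## 2 Description of the loops

Fix an iteration of the method that does not begin with its extrapolation step. Translate the basic point to the origin, assume $f(0)=0$, and omit the iteration index. We write
$$\langle x,y\rangle_j=x^TH_jy,\qquad \|x\|_j^2=\langle x,x\rangle_j,$$
and $|x|$ is the Euclidean norm. Until the first correction, the iteration proceeds as follows.

**Algorithm 1.**

*Data:* $c\in(0,1/2)$, $\varepsilon\ge0$, a positive definite matrix $H_1$ and $g_1\in\partial f(0)$.

*Step 0: Start.* Set $\tilde g_1=g_1$, $\tilde\alpha_1=0$ and $j=1$.

*Step 1: Stopping test.* Set $p_j=\|\tilde g_j\|_j^2$ and $w_j=p_j+2\tilde\alpha_j$. If $w_j\le\varepsilon$, stop.

*Step 2: Trial.* Choose $t_j>0$ and set $d_j=-H_j\tilde g_j$, $y_{j+1}=t_jd_j$. If $f(y_{j+1})\le-ct_jw_j$, stop with a descent step. Otherwise step $j$ is a null step. Take $g_{j+1}\in\partial f(y_{j+1})$ and set $\alpha_{j+1}=d_j^Tg_{j+1}-f(y_{j+1})/t_j$.

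*Step 3: Aggregation.* With $M_j=H_j$, let $(\tilde g_{j+1},\tilde\alpha_{j+1})$ minimize $g^TM_jg+2\alpha$ over the convex hull of the pairs
$$(g_1,0),\qquad(g_{j+1},\alpha_{j+1}),\qquad(\tilde g_j,\tilde\alpha_j).\tag{2.1}$$

*Step 4: Update.* Set $u_j=g_{j+1}-g_1$, $r_j=u_j+t_j\tilde g_j$ and $\sigma_j=d_j^Tr_j$. If $\sigma_j>0$, set
$$H_{j+1}=H_j-H_jr_jr_j^TH_j/\langle r_j,u_j\rangle_j,\tag{2.2}$$
and otherwise set $H_{j+1}=H_j$. Increase $j$ by one and go to Step 1.

We call this the *original* loop. The vector $H_jr_j$ is the vector $v_j^k$ of Lukšan and Vlček, and $\sigma_j>0$ is their condition (2.8). The *reduced* loop omits $(g_1,0)$ from (2.1); this is the simplification they discuss. The *reordered* loop computes $H_{j+1}$ first and aggregates with $M_j=H_{j+1}$. Each loop needs $O(N^2)$ operations per step.

Throughout, $G$ satisfies $g^TH_1g\le G^2$ for all subgradients $g$ of $f$, and $\kappa=G^2/\varepsilon$ when $\varepsilon>0$. The loops are invariant under linear changes of variables, so we may assume $H_1=I$ when convenient.

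Convexity gives $\alpha_{j+1}\ge0$ and hence $\tilde\alpha_j\ge0$. Every null step satisfies
$$d_j^Tg_{j+1}-\alpha_{j+1}>-cw_j.\tag{2.3}$$
Since $\langle r_j,u_j\rangle_j=\|r_j\|_j^2+t_j\sigma_j$, an update yields
$$H_{j+1}^{-1}=H_j^{-1}+\frac{r_jr_j^T}{t_j\sigma_j},\qquad H_{j+1}u_j=t_jd_j.\tag{2.4}$$
Consequently $0\prec H_{j+1}\preceq M_j\preceq H_j$, and
$$w_{j+1}\le\tilde g_{j+1}^TM_j\tilde g_{j+1}+2\tilde\alpha_{j+1}\le w_j.\tag{2.5}$$
The minimizing pair in Step 3 is unique. It is the point of the convex hull for which
$$\tilde g_{j+1}^TM_jg+\alpha\ \ge\ \tilde g_{j+1}^TM_j\tilde g_{j+1}+\tilde\alpha_{j+1}\tag{2.6}$$
holds for each pair $(g,\alpha)$ being aggregated. Equality holds for the pairs with positive weight.

## 3 Upper bounds on the number of null steps

The first lemma records what follows from Lemma 5 of Lukšan and Vlček 1998.

**Lemma 1.** *For $\varepsilon>0$ and arbitrary stepsizes, each of the three loops makes at most $1+16\kappa/(1-2c)^2$ null steps.*

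**Proof.** Give the last two pairs in (2.1) the weights $\lambda$ and $1-\lambda$. By (2.3) and $p_j+\tilde\alpha_j\ge w_j/2$,
$$w_{j+1}\le w_j-\lambda(1-2c)w_j+4\lambda^2G^2.$$
Since $w_j\le w_1\le G^2$, we may take $\lambda=(1-2c)w_j/(8G^2)$. This gives $w_{j+1}\le w_j-bw_j^2$ with $b=(1-2c)^2/(16G^2)$. If step $m$ is a null step, then $(m-1)b\le1/w_m<1/\varepsilon$. □

In the rest of this section the loop is the original or the reordered one. Define
$$P_j=\|g_1\|_j^2,\qquad\delta_j=p_j+\tilde\alpha_j-\langle\tilde g_j,g_1\rangle_j,\qquad\pi_j=\tilde g_{j+1}^T(M_j-H_{j+1})g_1,$$
$$Q_j=\alpha_{j+1}+(1-c-t_j)p_j+(1-2c)\tilde\alpha_j.$$
The next lemma explains the role of the third subgradient. If the matrix does not change after the aggregation, then $\delta_{j+1}\le0$, and a null step with $t_{j+1}\le1-c$ must produce an update.

**Lemma 2.** *Every null step satisfies*
$$\sigma_j+\delta_j>Q_j,\tag{3.1}$$
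$$\delta_{j+1}\le\pi_j+\min[0,\ \alpha_{j+1}+\tilde g_{j+1}^TM_ju_j].\tag{3.2}$$

**Proof.** We have $\sigma_j+\delta_j=d_j^Tg_{j+1}+(1-t_j)p_j+\tilde\alpha_j$, so (2.3) gives (3.1). Since $H_{j+1}\preceq M_j$,
$$\delta_{j+1}\le\pi_j+\tilde g_{j+1}^TM_j\tilde g_{j+1}+\tilde\alpha_{j+1}-\tilde g_{j+1}^TM_jg_1.$$
Applying (2.6) to the first two pairs in (2.1) gives (3.2). □

Suppose now that $\varepsilon>0$, that steps $1,\dots,m$ are null, and that $t_j\le1-c$ for $j\ge2$. Then $Q_j\ge0$ for $j\ge2$. Put $\zeta=(1-2c)/40$. An index $j\in\{2,\dots,m-1\}$ is

- of type I if $w_{j+1}<w_j/2$;
- of type II if $\sigma_j>0$ and $\|r_j\|_j\ge\zeta\sqrt{w_j}$;
- of type III if it is not of type I and $\pi_j>\zeta w_{j+1}$.

An index in this range that has none of these types is called *idle*.

**Lemma 3.** *The numbers of indices of the three types satisfy*
$$n_{\rm I}\le\log_2\kappa,\qquad n_{\rm II}\le\frac{2N}{\zeta}\log_2\frac{11\kappa}{\zeta^2},\qquad n_{\rm III}\le\frac{\sqrt{2\kappa}}{\zeta}.$$
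*In the reordered loop $n_{\rm III}=0$.*

**Proof.** The first bound follows from (2.5) and $\varepsilon<w_m\le w_1\le G^2$.

For the second we compare a trace with a determinant, in the manner of Byrd and Nocedal 1989. Assume $H_1=I$ and put
$$A_j=I+\zeta\sum_i r_ir_i^T/\|r_i\|_i^2,$$
where the sum runs over the indices $i<j$ of type II. For these indices $t_i\sigma_i\le\|r_i\|_i\sqrt{w_i}\le\|r_i\|_i^2/\zeta$. Hence (2.4) gives $A_j\preceq H_j^{-1}$, that is, $A_j^{-1}\succeq H_j$. Each new term therefore multiplies the determinant by at least $1+\zeta$. As $|r_i|\le3G$, it adds at most $9\kappa/\zeta$ to the trace.

With $x=\zeta n_{\rm II}/N$, the inequality of arithmetic and geometric means gives
$$2^x\le(1+\zeta)^{n_{\rm II}/N}\le1+9\kappa x/\zeta^2.$$
If $x\ge1$, the right side is at most $10\kappa x/\zeta^2\le11\kappa\,2^{x/2}/\zeta^2$. Thus $x\le2\log_2(11\kappa/\zeta^2)$, and this also holds if $x<1$.

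In the reordered loop $\pi_j=0$. In the original loop, the Cauchy inequality for the semidefinite matrix $H_j-H_{j+1}$, together with (2.5), gives
$$\pi_j^2\le(w_j-w_{j+1})(P_j-P_{j+1}).$$
For an index of type III it follows that
$$\zeta^2\le2\,(1/w_{j+1}-1/w_j)(P_j-P_{j+1}).$$
Take square roots, sum, and apply the Cauchy inequality again. The result is $\zeta n_{\rm III}\le\sqrt{2P_1/w_m}\le\sqrt{2\kappa}$. □

**Lemma 4.** *No four consecutive indices are idle.*

**Proof.** An idle index satisfies
$$\sigma_j\le\zeta w_j,\qquad\pi_j\le\zeta w_{j+1},\qquad w_{j+1}\ge w_j/2.$$
Suppose that four consecutive indices are idle. If step $j$ makes no update, then $\pi_j=0$, and Lemma 2 shows that the next null step makes one. Hence an update is made at some index $i$ for which $i-1$, $i$ and $i+1$ are idle. In particular $\|r_i\|_i<\zeta\sqrt{w_i}$.

By (3.2), $\delta_i\le\zeta w_i$. Applying (3.1) at $i$ and at $i+1$, we obtain
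$$Q_i<2\zeta w_i,\qquad\delta_{i+1}>-\sigma_{i+1}\ge-\zeta w_i.$$
From (2.5), and from (2.6) for the third pair,
$$\tilde g_{i+1}^TM_ir_i\le\zeta w_i,\qquad\tilde g_{i+1}^TM_i\tilde g_i\ge w_{i+1}/2-\tilde\alpha_i\ge w_i/4-\tilde\alpha_i.$$
Substituting $u_i=r_i-t_i\tilde g_i$ into (3.2) now gives
$$t_iw_i/4<\alpha_{i+1}+t_i\tilde\alpha_i+3\zeta w_i.$$
Add the inequality $(1-c-t_i)w_i/4\le(1-c-t_i)(p_i+\tilde\alpha_i)$. We get
$$\frac{1-c}{4}\,w_i<\frac{Q_i}{1-2c}+3\zeta w_i<\frac{5\zeta w_i}{1-2c}=\frac{w_i}{8},$$
which contradicts $c<1/2$. □

**Theorem 1.** *Let $0<\varepsilon\le G^2$ and $\zeta=(1-2c)/40$. Let the stepsizes be arbitrary subject to $t_j\le1-c$ for $j\ge2$. Then the original loop makes at most*
$$\frac{6}{\zeta}\sqrt\kappa+\frac{9N}{\zeta}\log_2\frac{11\kappa}{\zeta^2}$$
*null steps. For the reordered loop the first term can be omitted.*

**Proof.** Lemma 4 gives $m-2\le4(n_{\rm I}+n_{\rm II}+n_{\rm III})+3$. Apply Lemma 3, and note that $5+4\log_2\kappa\le(N/\zeta)\log_2(11\kappa/\zeta^2)$. □

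The next bound does not depend on the stopping test. Its proof combines a geometric change of the determinant with an estimate of $H_j^{-1}$ along a direction orthogonal to the jumps of the subgradient. For BFGS, these two devices appear in Guo and Lewis 2018 and in Xie 2026, respectively.

**Theorem 2.** *Consider the reordered loop with $H_1=I$, $\varepsilon=0$ and the constant stepsize $t=\theta(1-c)$, where $\theta\in(0,1)$ and $\theta<(1-\theta)^N$. Suppose that $e^Tg_j=-\eta<0$ for a unit vector $e$ and all computed subgradients. Then a descent step occurs after at most*
$$m^*=\frac{N\ln\big(37G^2/(\theta\eta)^2\big)}{\ln\big((1-\theta)^N/\theta\big)}$$
*null steps.*

**Proof.** Since $e^T\tilde g_j=-\eta$, we have $p_j>0$, so the loop cannot stop in Step 1. Also $\delta_j\le0$ for all $j$. By (3.1), every null step has $\sigma_j>(1-\theta)(1-c)p_j$. By (2.4) and $\sigma_j^2\le p_j\|r_j\|_j^2$, it multiplies $\det H_j^{-1}$ by
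$$1+\|r_j\|_j^2/(t\sigma_j)\ge1+\sigma_j/(tp_j)\ge1/\theta.$$

Put $b_j=e^TH_j^{-1}e$. Then $\eta^2\le b_jp_j$ and $e^Tr_j=-t\eta$, so
$$b_{j+1}=b_j+t\eta^2/\sigma_j\le b_j/(1-\theta).$$
Hence $p_j\ge\eta^2(1-\theta)^{j-1}$. Step $j$ thus increases the trace of $H_j^{-1}$ by at most
$$9G^2/(t\sigma_j)\le36G^2\eta^{-2}\theta^{-1}(1-\theta)^{-j}.$$
After $m$ null steps, comparison of the determinant with the trace gives
$$\theta^{-m}\le\big[37G^2(\theta\eta)^{-2}(1-\theta)^{-m}\big]^N,$$
that is, $m\le m^*$. □

## 4 Worst case examples

By an *example* we mean the following data:

- a convex polyhedral function with bounded level sets that is not minimized at the origin;
- a subgradient $g_1\in\partial f(0)$, the matrix $H_1=I$ and a tolerance $\varepsilon>0$.

We also require $f$ to be differentiable at the trial points of all the null steps that we count. Thus no choice of subgradient is involved at those points.

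Each function below is a maximum of affine pieces. If the piece $g^Tx-b$ supplies the subgradient at $y_{j+1}$, then $\alpha_{j+1}=b/t_j$. Bounded level sets are obtained at the end, in coordinates with $H_1=I$, by passing to $\max[f(x),\,G\max_i|x_i|-R_0]$ with $R_0$ large. This changes neither $G$ nor the counted steps.

The first two examples use the classical zigzag of Frank–Wolfe type iterations (see Canon and Cullum 1968). The work lies in keeping the SR1 update from interrupting it. Put $h^\pm=(-1,0,\pm\Gamma)$.

**Lemma 5.** *Let $\tilde g=(-1,a,b)$ and $\tilde\alpha\ge0$. Suppose that $S=a^2+b^2+\tilde\alpha$ satisfies $0<S=\Gamma|b|<\Gamma^2/2$. Let $h=(-1,0,-\Gamma\,{\rm sign}\,b)$. Then aggregation of the two pairs $(\tilde g,\tilde\alpha)$ and $(h,0)$ in the metric $I$ gives $h$ a weight $\lambda\in(0,1)$, and the new quantities satisfy*
$$(a_+,\tilde\alpha_+)=(1-\lambda)(a,\tilde\alpha),\quad b_+b<0,\quad S_+=\Gamma|b_+|,\quad0<S-S_+\le4S^2/\Gamma^2.$$

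**Proof.** We have $|h-\tilde g|^2=\Gamma^2+3S-\tilde\alpha$ and $\tilde\alpha-\tilde g^T(h-\tilde g)=2S$. Therefore $\lambda=2S/(\Gamma^2+3S-\tilde\alpha)\in(0,1)$. Equality in (2.6) for $(h,0)$ reads $S_+=-\Gamma b_+\,{\rm sign}\,b$. Hence
$$S_+=\lambda(\Gamma^2+S)-S=S\,\frac{\Gamma^2-S+\tilde\alpha}{\Gamma^2+3S-\tilde\alpha}.$$
The assertions follow because $0\le\tilde\alpha\le S$. □

**Theorem 3.** *Let $1-c<\tau\le1\le t_{max}$ and $\kappa\ge10$. There is an example in $\mathcal R^3$ with $G^2/\varepsilon=\kappa$ on which each of the three loops makes at least $(\tau+c-1)\kappa/5$ null steps and no update, for all stepsizes in $[\tau,t_{max}]$.*

**Proof.** Put $\Gamma^2=\kappa-1$, $\varepsilon=1$ and $S_1=\tau/(2-\tau)\le1$. Define
$$b_1=S_1/\Gamma,\qquad a_1=(S_1-b_1^2)^{1/2},\qquad g_1=(-1,a_1,b_1),$$
$$f(x)=\max[g_1^Tx,\ (h^+)^Tx,\ (h^-)^Tx].$$
Starting from $(g_1,0)$, Lemma 5 generates vectors $\tilde g_j=(-1,a_j,b_j)$ and numbers $S_j$. We claim that
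$$1+S_j\le\tilde g_j^Tg_1\le1+S_1.\tag{4.1}$$
The upper bound follows from the Cauchy inequality. The lower bound is an equality for $j=1$, and also for $j=2$ by (2.6). For $j\ge2$ it is implied by
$$a_1-a_j\ge(|b_j|/a_j)(b_1+|b_j|).$$
This is an equality for $j=2$. Its left side increases with $j$. Its right side decreases, because $|b_j|=S_j/\Gamma$ and $b_j^2/a_j^2=S_j/(\Gamma^2-S_j)$. This proves (4.1).

Suppose that a loop has reached $\tilde g_j$ with $H_j=I$ and $\tilde\alpha_j=0$. Then $w_j=1+S_j>\varepsilon$. By (4.1), the only active piece at $y_{j+1}$ is given by the vector $h$ of Lemma 5, and $d_j^Th=S_j-1$. The step is therefore null exactly when
$$S_j>S_*=(1-c)/(1+c).$$
No update is made, since
$$\sigma_j\le S_j+S_1-\tau(1+S_j)\le(2-\tau)S_1-\tau=0.$$
By (4.1) and (2.6), the pair $(g_1,0)$ does not affect the aggregation. Thus all three loops follow the sequence until $S_j\le S_*$. The number of null steps is at least
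$$\frac{\Gamma^2}{4}(S_1-S_*)=\frac{\Gamma^2(\tau+c-1)}{2(2-\tau)(1+c)}\ge\frac{(\tau+c-1)\kappa}{5}.\qquad\square$$

**Theorem 4.** *Let $0<t_{min}\le t_1\le t_{max}$. For every sufficiently large $\kappa$ there is an example in $\mathcal R^3$ with $G^2/\varepsilon\le\kappa$ on which the reduced loop with first stepsize $t_1$ makes at least $\kappa/9$ null steps, for all later stepsizes in $[t_{min},t_{max}]$.*

**Proof.** Put $\tau=\min[1,t_{min}]$, $A=2/c>4$ and $A'=A-\tau/2\ge7A/8$. Fix $\mu\in(0,1/4]$ so small that $\mu t_{max}\le1/2$ and
$$s=\mu t_1(A+1)\le\tau/4.$$
Let $\gamma\to\infty$ and $\Gamma=\gamma^2$. We work in coordinates in which $H_2$ will be the identity, and change variables at the end to make $H_1=I$.

*The data.* Set
$$g_1=(-1,\gamma,0),\quad\tilde g_2=(-1,s/\gamma,0),\quad u=(\tilde g_2-g_1)/\mu,\quad g_2=g_1+u,\quad r=u+t_1g_1.$$
For large $\gamma$ we have $r^Tg_1<0<r^Tu$. Define
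$$H_1=I-\frac{rr^T}{t_1r^Tg_1},\qquad\alpha_2=-u^TH_1\tilde g_2,\qquad\tilde\alpha_2=\mu\alpha_2.$$
The matrix $H_1$ is positive definite and stays bounded, and
$$-t_1H_1g_1=u,\qquad H_1^{-1}=I-rr^T/(r^Tu).\tag{4.2}$$
From the limits
$$u^T\tilde g_2\to-s/\mu,\qquad r^Tu/r^Tg_1\to-1/\mu,\qquad r^T\tilde g_2\to t_1(1+s)-s/\mu$$
we obtain $\tilde\alpha_2\to s/(\mu t_1)-1=A$.

Next set
$$a_3=-A'/\gamma,\qquad b_3=(\tilde\alpha_2+a_3s/\gamma)/\Gamma,\qquad\tilde g_3=(-1,a_3,b_3),$$
$$\lambda=\tilde g_3^T(\tilde g_3-\tilde g_2)/\tilde\alpha_2,\qquad g_3=\tilde g_2+(\tilde g_3-\tilde g_2)/\lambda,\qquad\tilde\alpha_3=(1-\lambda)\tilde\alpha_2.$$
Then $\lambda\gamma^2\to A'(A'+s)/A$, so that
$$g_3=\big(-1,\ -(A/A'+o(1))\gamma,\ O(1)\big).$$
The definitions also give $S_3=a_3^2+b_3^2+\tilde\alpha_3=\Gamma b_3\to A$. Let
$$f(x)=\max[g_1^Tx,\ g_2^Tx-t_1\alpha_2,\ g_3^Tx,\ (h^+)^Tx,\ (h^-)^Tx].$$

*The first step.* By (4.2), $y_2=u$. The five pieces at this point, divided by $\gamma^2/\mu$, tend to $-1$, $1/\mu-1$, $A/A'$, $0$ and $0$. The second is strictly largest and positive, so the step is null. The definition of $\alpha_2$ makes $\mu$ the optimal weight of $g_2$, and the aggregate is $(\tilde g_2,\tilde\alpha_2)$. Since $t_1\sigma_1=r^Tu>0$, (2.4) and (4.2) give $H_2=I$.

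*The second step.* Call $1+\ell(y_{j+1})/t_j$ the score of a piece $\ell$ in step $j$. For $j=2$ the five scores are, up to $o(1)$,
$$-s,\qquad s(1/\mu-1)-t_1A/(\mu t_2),\qquad sA/A',\qquad0,\qquad0.$$
The second is negative because $\mu t_{max}\le1/2$. Hence only $g_3$ is active. The step is null, since $f(y_3)/t_2>-1$ and $cw_2>4$. No update is made, since $\sigma_2\le3s-\tau+o(1)<0$. By the definition of $\lambda$, the new aggregate is $(\tilde g_3,\tilde\alpha_3)$.

*The remaining steps.* Consider the sequence that Lemma 5 generates from $(\tilde g_3,\tilde\alpha_3)$, for as long as $S_j\ge2$. We have $(a_j,\tilde\alpha_j)=\omega_j(a_3,\tilde\alpha_3)$ and $S_j=\omega_jA+o(1)$ uniformly in $j$, where $2/A-o(1)\le\omega_j\le1$.

The first piece has score $\omega_jA'$, the next two have negative scores, and the last two have scores $\pm S_j$. Moreover,
$$0<S_j-\omega_jA'=\omega_j\tau/2+o(1)<\tau.$$
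Thus only the vector $h$ of Lemma 5 is active, $f(y_{j+1})>0$, and $\sigma_j<\tau-t_jp_j\le0$. Also $w_j\ge5-o(1)$. By induction, the reduced loop with $\varepsilon=4$ follows this sequence.

The decrements of $S_j$ are $o(1)$, and they are at most $64/\Gamma^2$ once $S_j\le4$. There are therefore at least $(1-o(1))\Gamma^2/32$ null steps. Since $r^Th^\pm=t_1$ and $g_1,g_2,g_3$ are $O(\gamma)$, we can take $G^2=(1+o(1))\Gamma^2$. The count is at least $(1-o(1))G^2/(8\varepsilon)$, which proves the theorem. □

In this example $g_1^Td_j=\omega_jA'-1>0$ throughout the zigzag. Lukšan and Vlček report that such directions arose much more often when they aggregated only two subgradients.

In both examples, all subgradients have first coordinate $-1$ before the final change of variables and truncation. Theorem 2 therefore applies, with $\eta\ge1$ and $\theta=1/4$, provided that $R_0$ is large. On the same functions, the reordered loop with $t=(1-c)/4$ and $\varepsilon=0$ finds a descent step after $O(\log\kappa)$ null steps.

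It remains to show that the term $\sqrt\kappa$ in Theorem 1 is necessary. Here the mechanism is different. An update is made at every step, but it cancels the change of direction produced by the aggregation, and the trial points move slowly along one ray.

**Lemma 6.** *In the original loop, let $t_j=t$, $p_j>0$ and $\langle\tilde g_j,g_1\rangle_j=0$. Suppose that $t<\beta'<\beta$, that $\beta'p_j>\tilde\alpha_j$, and that*
$$\beta=\beta'\big(1+(1+\beta)^2p_j/P_j\big).\tag{4.3}$$
*Put $\omega=\beta'/\beta$ and*
$$l=(1-\omega)/(1+\beta),\qquad\hat g=\omega\tilde g_j+lg_1,\qquad g_{j+1}=g_1-\beta\hat g.\tag{4.4}$$
*If Steps 3 and 4 are applied with this $g_{j+1}$ and with $\alpha_{j+1}=\tilde\alpha_j$, then the new aggregate is $(\hat g,\tilde\alpha_j)$, an update is made, and*
$$d_{j+1}=\frac t\beta\,d_j,\qquad p_{j+1}=\frac{t\beta'}{\beta^2}\,p_j,\qquad P_{j+1}=\frac{\beta'-t}{\beta-t}\,P_j.\tag{4.5}$$
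*In particular, $\langle\tilde g_{j+1},g_1\rangle_{j+1}=0$.*

**Proof.** By (4.4), $\hat g=(\omega\tilde g_j+lg_{j+1})/(\omega+l)$. Equation (4.3) is equivalent to $lP_j=(1+\beta)\omega p_j$. It follows that
$$\langle\hat g,\tilde g_j\rangle_j=\langle\hat g,g_{j+1}\rangle_j=\|\hat g\|_j^2=\omega p_j,\qquad\langle\hat g,g_1\rangle_j=\omega p_j+\beta'p_j.$$
Thus $(\hat g,\tilde\alpha_j)$ satisfies (2.6), with strict inequality for $(g_1,0)$.

Next, $u_j=-\beta\hat g$ and $\sigma_j=(\beta'-t)p_j>0$. The second equation in (2.4) gives the formula for $d_{j+1}$, and hence that for $p_{j+1}=-d_{j+1}^T\hat g$. Finally,
$$\langle r_j,g_1\rangle_j=-\beta lP_j,\qquad\langle r_j,u_j\rangle_j=\beta\omega p_j(\beta-t).$$
By (2.2), $P_j-P_{j+1}=(\beta-\beta')P_j/(\beta-t)$. □

**Theorem 5.** *Let $0<t<1$. For every sufficiently large $\kappa$ there is an example in $\mathcal R^2$ with $G^2/\varepsilon\le\kappa$ on which the original loop with constant stepsize $t$ makes at least $t^{3/2}\sqrt\kappa/50$ null steps.*

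**Proof.** We first prescribe the pairs $(g_{j+1},\alpha_{j+1})$ and then exhibit a function that produces them. All limits are taken as $\gamma\to\infty$.

*The first step.* Let $H_1=I$, $g_1=(-1,\gamma)$, $g_2=(-1,-\gamma)$ and $\alpha_2=0$. Then $\tilde g_2=(-1,0)$, $\tilde\alpha_2=0$, $\sigma_1>0$ and
$$H_2=\begin{pmatrix}p_2&-t/(2\gamma)\\-t/(2\gamma)&t/2\end{pmatrix},\qquad p_2=1-\frac{t^2}{2(2-t)\gamma^2}.$$
Write $g_1=C\tilde g_2+n$ with $C=1+t/(2p_2)$. Then $\langle\tilde g_2,n\rangle_2=0$ and $R=\|n\|_2^2=t\gamma^2/2+O(1)$. Put $K=\lim(1+C)=2+t/2$.

*The second step.* For a parameter $\xi\in[0,5]$, let
$$g_3=-\tilde g_2+(1-\xi/R)n,\qquad\alpha_3=1.$$
Aggregation of $(g_3,1)$ and $(\tilde g_2,0)$ gives $g_3$ the weight $(2p_2-1)/\|g_3-\tilde g_2\|_2^2=(1+o(1))/R$. Hence
$$\tilde g_3=(1+o(1))\tilde g_2+(1+o(1))n/R,\qquad0<\tilde\alpha_3\to0.$$
Since $\|\tilde g_3\|_2^2\to1$ and $\langle\tilde g_3,g_1\rangle_2\to K$, condition (2.6) also holds for $(g_1,0)$.

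We have $r_2=-(1+C-t)\tilde g_2-\xi n/R$, so $\sigma_2>0$. Uniformly in $\xi$,
$$\langle r_2,u_2\rangle_2\to K(K-t),\quad\langle r_2,\tilde g_3\rangle_2\to t-K,\quad\langle r_2,g_1\rangle_2\to(t-K)(K-1)-\xi.$$
Formula (2.2) now gives
$$p_3\to t/K,\qquad P_3=t\gamma^2/2+O(1),\qquad\langle\tilde g_3,g_1\rangle_3\to\big(K+t(K-1)-\xi\big)/K.$$
The last limit is positive at $\xi=0$ and negative at $\xi=5$. For each large $\gamma$ we can therefore fix $\xi$ so that $\langle\tilde g_3,g_1\rangle_3=0$.

*The steps along the ray.* Put
$$\nu=\sqrt{p_3/P_3},\qquad m=\lfloor t/(20\nu)\rfloor,\qquad\beta_2=t+\nu.$$
Note that $\nu\gamma\to\sqrt{2/K}<1$. For $j=3,\dots,m+2$ we apply Lemma 6 with $\beta'=\beta_{j-1}$ and a suitable $\beta=\beta_j$.

Suppose that $\beta_{j-1}\le t+2\nu<1$. By (4.5), $p_j\le p_3$ and $P_j=P_3\nu/(\beta_{j-1}-t)\ge P_3/2$, so $p_j/P_j\le2\nu^2$. The difference of the two sides of (4.3) is then a quadratic in $\beta$ with opposite signs at $\beta_{j-1}$ and $\beta_{j-1}+18\nu^2$. Let $\beta_j$ be its simple root between these points. Then
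$$\beta_j-\beta_2\le18\nu^2m\le0.9t\nu,\qquad p_{j+1}/p_j\ge(1+2\nu/t)^{-2}\ge1-4\nu/t.$$
Hence $\beta_j\le t+2\nu$ and $p_{j+1}\ge4p_3/5$. Since $\tilde\alpha_j=\tilde\alpha_3\to0$, the hypotheses of Lemma 6 hold throughout.

By (4.4),
$$\tilde g_j=(\beta_2/\beta_{j-1})\tilde g_3+L_jg_1,\qquad0\le L_j\le(\beta_{j-1}-\beta_2)/t\le0.9\nu.\tag{4.6}$$
Uniformly for $3\le j\le m+3$, this gives $|\tilde g_j|^2<2$, $\langle\tilde g_2,\tilde g_j\rangle_2\to1$ and $g_j=g_1+O(1)$.

*The function.* Define
$$f(x)=\max\Big[g_1^Tx,\ g_2^Tx,\ g_3^Tx-t,\ \max_{4\le i\le m+3}\big(g_i^Tx-t\tilde\alpha_3\big)\Big].$$
At $y_2=t(1,-\gamma)$ the second piece is positive and all the others are negative. At $y_3$ the third piece tends to $0$. The other pieces, divided by $t$, tend to $-1-t/2$ or $-1+t/2$. Since $w_2\to1$, both steps are null and return the prescribed pairs.

For $j\ge3$ we have $d_j=s_jd_3$, where $1=s_3>s_4>\dots>0$. At $y_{j+1}$ the first piece vanishes. The second is negative, because $g_2=2\tilde g_2-g_1$ and $d_3^T\tilde g_2=-(1+o(1))p_3$. The third is negative, because (2.4) gives
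$$d_3^Tg_3=d_3^Tu_2=t\langle\tilde g_3,\tilde g_2\rangle_2\to t<1.$$
By (4.4) and (4.6), $d_3^Tg_i=\beta_2p_3$ for every $i\ge4$. All the remaining pieces therefore have the same value $t(\beta_{j-1}p_j-\tilde\alpha_3)>0$. Thus the step is null and the prescribed pair is admissible.

*Removal of the ties.* Fix $\gamma$, and keep the first two steps and the numbers $s_j$ fixed. For small $\iota>0$ and $j\ge3$, require instead that
$$d_3^Tg_{j+1}=\beta_2p_3+2\iota s_j,\qquad\alpha_{j+1}=\tilde\alpha_3+\iota s_j^2,\tag{4.7}$$
and use the pieces $g_{j+1}^Tx-t\alpha_{j+1}$. We retain the form (4.4), with $\omega$ determined as a function of $\beta$ by the first equation in (4.7). The vector $\hat g$ is optimal on the segment between the last two pairs in (2.1) when
$$(\omega+l)\big(lP_j-(1+\beta)\omega p_j\big)=\tilde\alpha_j-\alpha_{j+1}.$$
At $\iota=0$ the right side vanishes and the left side changes sign at $\beta_j$. By induction on $j$, there are solutions that tend to $\beta_j$ as $\iota\to0$. All strict inequalities persist, and (2.4) keeps the directions on the same ray.

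On that ray, (4.7) adds to the formerly equal pieces the tangents of the parabola $t\iota s^2$ at the distinct points $s_j$. Each piece is therefore strictly largest in a neighbourhood of its own $s_j$ that does not depend on $\iota$. For small $\iota$ the corresponding trial point lies in this neighbourhood, so $f$ is differentiable there.

*The count.* Only $g_1$ and $g_2$ are active at the origin, so it is not a minimizer. Take $\varepsilon=p_3/2$ and $G=(1+o(1))\gamma$. All $m+2$ steps pass the stopping test, and $\nu^{-2}=(1+o(1))tG^2/(4\varepsilon)$. Consequently
$$m=(1+o(1))\,t^{3/2}\sqrt{G^2/\varepsilon}\,/40.$$
Since $G^2/\varepsilon=(1+o(1))2K\gamma^2/t$, the theorem follows. □

**Corollary 1.** *Fix $N\ge3$, $c\in(0,1/2)$ and a constant stepsize $t>0$. As $\kappa\to\infty$, the largest number of null steps of each loop, over all convex functions and data with $G^2/\varepsilon\le\kappa$, satisfies the estimates in Table 1.*

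**Proof.** Lemma 1 and Theorem 1 give the upper bounds. Theorem 3 with $\tau=\min[t,1]$, Theorem 4 and Theorem 5 give the lower bounds, after unused variables are added. □

## 5 Consequences for the implementation

In its $k$-th iteration, the complete method first departs from Algorithm 1 when $w_j<\varrho_k|\tilde g_j|^2$. It then adds $\varrho_kI$ to the matrix. Here $\varrho_1=\varrho\in(0,1)$ and $\varrho_k\le\varrho/k$.

The examples are realized in the first iteration of the complete method, with no correction during the counted steps. For Theorems 3 and 4 this holds for every $\varrho<1$. In Theorem 3 we have $H_j=I$. In Theorem 4 we have $\|\tilde g_j\|_1^2=1+o(1)<w_j$ for $j\ge2$, because $r^T\tilde g_j=O(1)$. For Theorem 5 it holds when $\varrho\le t/7$, since there $w_j>0.3t$ and $|\tilde g_j|^2<2$ for $j\ge2$.

The upper bounds apply until the first correction. Suppose that $f$ has Euclidean Lipschitz constant $\Lambda$ and that $2\varrho_k\Lambda^2\le\varepsilon$. Then the corrected value of $w_j$ is below $\varepsilon$, and the method stops at once. Theorem 1 therefore covers the whole iteration whenever $k\ge2\varrho\Lambda^2/\varepsilon$. With the published parameters this condition is $k\ge8\Lambda^2$. In the setting of Theorem 2, no correction occurs if $\varrho_kG^2\le\eta^2(1-\theta)^{m^*}$.

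Some restriction on the corrections is necessary. Take the published value $L=1$ of the correction counter limit, and start the complete method on the function of Theorem 3 with $\tau=1$, $H_1=\varrho I/2$ and $\varepsilon=3\varrho/2$. The matrix is immediately corrected to $3\varrho I/2$. From then on, condition (2.9) of Lukšan and Vlček allows an update only if it reduces the trace by at least $N\varrho$. No rank one update of this matrix can do so and keep it positive definite. With the matrix fixed, the zigzag of Theorem 3 does not depend on the stepsizes. It therefore lasts for a number of steps of order $\kappa$ even when $t_j\le1-c$.

Finally, consider the stepsize rule of Lukšan and Vlček, with the distance bound $D\ge\sqrt2$, on the example of Theorem 3 with $\tau=1$. The first stepsize minimizes their quadratic model and equals $1$. After a null step the rule minimizes, over $t\le1$, the maximum of the aggregate linear model and the stored linearizations along $d_j$. For $j\ge2$ all of these have negative slope, by (4.1) and $S_j<1$. The rule therefore always selects $t_j=1$, and at least $c\kappa/5$ null steps follow. We do not consider the auxiliary termination tests of their code.

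For a fixed dimension $N\ge3$, and as long as no correction occurs, we conclude that:

- with the published stepsize rule, the worst case has order $\kappa$, although our lower bound carries the small factor $c$;
- capping the stepsize after null steps at $1-c$, which is $0.9999$ for the published parameters, guarantees $O(\sqrt\kappa)$ null steps with three subgradients, but gives no improvement in order with two;
- with constant stepsizes the order $\sqrt\kappa$ cannot be improved for the original loop, while updating before aggregating gives $O(N\log\kappa)$ under the same cap.

We have not proved a matching lower bound for the last estimate.
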